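# The Price of Warm Starts in Two-Dataset Constrained Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to make data-dependent constraints generalize is to fit the model on a training set and choose the Lagrange multipliers on a validation set. The known guarantees for this method retrain the model for every multiplier vector. Implementations instead update both together, so the model depends on the whole history of the multipliers. We determine the statistical cost of this shortcut for strongly convex training, up to logarithmic factors. With $m$ constraints, $n$ validation examples and small steps, the constraint generalization error is $\tilde O(\sqrt{(m+d)/n})$, where

$$d=\min\{(m^2\rho\kappa)^{2/3},\ (m^3\rho\kappa^2)^{2/5},\ \kappa^2\}.$$

Here $\kappa$ is a condition number and $\rho$ is a normalized ratio of the two step sizes. The bound holds in every dimension and for any number of iterations. Whenever $d$ exceeds $m$ by a polylogarithmic factor, ordinary gradient descent-ascent attains it, and the resulting constraint violation never decays.

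## 1 Introduction

Fairness requirements, recall targets and similar goals lead to learning problems of the form

$$\min_{\theta\in\Theta}\ \mathbb E_{x\sim\mathcal D}\,\ell_0(x;\theta)\qquad\text{s.t.}\quad \mathbb E_{x\sim\mathcal D}\,\ell_i(x;\theta)\le0\quad\text{for all } i\in[m].$$

A model that meets the constraints on its training data can miss them on new data. Cotter et al. (2018) address this with a game in which a $\theta$-player fits the model on a training set, while a $\lambda$-player chooses the multipliers on an independent validation set. Their analysis treats the multipliers as hyperparameters. The model is retrained from scratch for each $\lambda$, so it depends on the validation set through only $m$ numbers, and the constraints generalize at the rate $\tilde O(\sqrt{m/n})$.

The algorithms in their experiments, which come without guarantees, do not retrain. After each change of $\lambda$ they take one gradient step from the current model. The model can then remember earlier multipliers. How many hyperparameters is that history worth?

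The answer is the quantity $d$ above. It is bounded however long the algorithm runs, but it can be polynomial in the condition number, which affects the cold-start rate only logarithmically. For example, take two constraints, Lipschitz constants and multipliers of order one, and equal small step sizes. If training is $\mu$-strongly convex, the worst-case error is $\tilde\Theta(\min\{1,\mu^{-3/5}/\sqrt n\})$. With retraining it is $\tilde O(1/\sqrt n)$.

Our main idea is that gradient descent on a convex function can act as an addressable memory, written through a single loss weight. Dual ascent can copy the validation set into this memory, amplify the copy, and refresh it faster than strong convexity erases it. A compression argument shows that no strongly convex problem stores substantially more.

Section 3 fixes the setting, Section 4 states the two bounds, and Appendix A proves them.

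## 2 Related Work

Generalization bounds for constrained learning usually depend on the complexity of the model class (e.g. Agarwal et al., 2018; Chamon et al., 2021). Woodworth et al. (2017) removed this dependence for equalized odds by using a second dataset. Cotter et al. (2018) extended the idea to general constraints, using the game of Cotter, Jiang and Sridharan (2019). Their Theorem 2, for strongly convex training and Lipschitz constraints, is our baseline. Feng and Simon (2019) prove related bounds for hyperparameter selection. Both results concern models determined by a single hyperparameter vector.

The closest work on warm starts is that of Vicol et al. (2022). They observe that an overparameterized, warm-started inner model can absorb much information about the outer objective through a few outer parameters. They also note that, under strong convexity, warm and cold starts agree if each inner problem is solved fully. We quantify what happens when it is not. Bao et al. (2021) and Zhang et al. (2026) bound validation overfitting in bilevel optimization through stability. Their algorithms descend a validation objective, and their bounds involve the number of iterations. We know of no earlier dimension-free bound for the warm-started two-dataset game that is uniform in time, and of no earlier lower bound for it.

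Our upper bound combines Maurey's sampling method (Pisier, 1981) with a block estimate familiar from incremental subgradient methods (Nedić and Bertsekas, 2001). Our lower bound borrows three devices from stochastic convex optimization: codes, maxima of affine functions, and storing the sample in the iterate (Feldman, 2016; Amir et al., 2021; Schliserman et al., 2024). In those constructions the sample enters through high-dimensional gradients. Here it must pass through slowly moving scalars, and the effect must survive as the step size tends to zero.

## 3 Background & Definitions

We condition on the training set. Let $f_0$ be the training average of $\ell_0$, and let $f_i$ be the training average of a proxy loss $\tilde\ell_i\ge\ell_i$. We assume that:

- $\Theta$ is a compact convex subset of a Euclidean space.
- Each $f_i$ is convex, with a fixed choice of subgradients $g_i$ satisfying $\|g_i(\theta)\|\le B$.
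- Each constraint loss $\ell_i(x;\cdot)$ is $L$-Lipschitz with values in $[-1,1]$. It need not be convex.

Write $f_\lambda=\sum_{i=0}^m\lambda_if_i$ and $g_\lambda=\sum_{i=0}^m\lambda_ig_i$. Let $\Lambda$ be the set of $\lambda\in\mathbb R_+^{m+1}$ such that $\|\lambda\|_1\le R$ and $f_\lambda$ is $\mu$-strongly convex. The validation set $S$ consists of $n$ independent draws from $\mathcal D$, and $\hat\ell_i(\theta)$ is the average of $\ell_i(x;\theta)$ over $S$.

**Definition 1.** The *warm-started $\theta$-player* starts from a fixed $\theta^{(0)}$ and updates

$$\theta^{(t+1)}=\Pi_\Theta\big(\theta^{(t)}-\eta_\theta\, g_{\lambda^{(t)}}(\theta^{(t)})\big).\tag{1}$$

A $\lambda$-player is *speed-limited* if $\|\lambda^{(t+1)}-\lambda^{(t)}\|_\infty\le\eta_\lambda$ for all $t$. It may otherwise use $S$ arbitrarily. The main example is *dual ascent*, which keeps $\lambda_0=1$, starts the other multipliers at zero, and updates

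$$\lambda_i^{(t+1)}=\big(\lambda_i^{(t)}+\eta_\lambda\hat\ell_i(\theta^{(t)})\big)_+.\tag{2}$$

Equations 1 and 2 are Algorithm 4 of Cotter et al. (2018) with exact gradients. Our bounds use three dimensionless parameters:

$$\kappa=\frac{LBR}{\mu},\qquad \eta=\mu\eta_\theta,\qquad \rho=\frac{\eta_\lambda}{R\eta}.$$

The model forgets its past over about $1/\eta$ steps, and $\rho$ measures how far a multiplier can travel in that time. We assume $\kappa\ge1$, increasing $L$ if necessary. The letters $c$ and $C$ denote positive universal constants.

### 3.1 Generalization

**Definition 2.** The *validation generalization error* of a run is

$$G_T=\max_{t\le T}\ \max_{i\in[m]}\ \big|\mathbb E_{x\sim\mathcal D}\,\ell_i(x;\theta^{(t)})-\hat\ell_i(\theta^{(t)})\big|.$$

This is the quantity bounded by Cotter et al. (2018). It also controls every mixture of the iterates, including mixtures chosen using $S$.

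## 4 Warm-started Algorithms

We first bound $G_T$ by covering the set of all models that a $\lambda$-player could reach. We then construct a problem on which dual ascent overfits as much as this cover permits. Define

$$d'=\min\{(m^2\rho\kappa)^{2/3},\ \kappa^2\},\qquad d=\min\{d',\ (m^3\rho\kappa^2)^{2/5}\}.\tag{3}$$

### 4.1 Covering-based Upper Bound

**Theorem 1.** *Run Equations 1 and 2. With probability at least $1-\delta$ over $S$, the following hold for every $T$ such that $\lambda^{(0)},\dots,\lambda^{(T)}\in\Lambda$.*

**Generalization:**

$$G_T\le C\left(\ln^2(2m\kappa n)\sqrt{\frac{m+d}{n}}+\sqrt{\frac{\ln(1/\delta)}{n}}+\kappa\sqrt\eta\right).\tag{4}$$

**Feasibility:** *If $\bar\theta$ is uniform on $\theta^{(0)},\dots,\theta^{(T-1)}$, then*

$$\max_{i\in[m]}\ \mathbb E_{\bar\theta,x}\,\ell_i(x;\bar\theta)\le \frac{R}{\eta_\lambda T}+G_T.$$

**Other $\lambda$-players:** *With $d'$ in place of $d$, Equation 4 holds with probability at least $1-\delta$ simultaneously for all speed-limited sequences in $\Lambda$.*

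*Proof.* In Appendix A.1. ∎

The term $\kappa\sqrt\eta$ plays the role of the inner optimization error in the cold-start bound. It vanishes when both step sizes shrink at a fixed ratio. The ratio matters, however. We have $d'\le m$, and so recover the cold-start rate, whenever

$$\frac{\eta_\lambda}{\eta_\theta}\le\frac{\mu^2}{LB\sqrt m}.$$

The last part of the theorem covers minibatch dual gradients. It also covers the swap-regret player in Algorithm 3 of Cotter et al. (2018), which has $R=1$ and speed limit $4\eta_\lambda$. In that part, unbiased noise in the primal gradients adds $O(\kappa\sqrt\eta)$ to the expected error of each iterate. Both facts are verified in Appendix A.1.

### 4.2 Memory-based Lower Bound

A cover of all reachable models might seem wasteful for a rule as simple as Equation 2. The next theorem shows that it is not.

**Theorem 2.** *Let $m,n\ge2$, $\kappa\ge1$, $\rho>0$ and $0<\eta\le(mn)^{-C}$. Suppose that the $d$ of Equation 3 satisfies $d\ge Cm\ln^{24}(mn)$. Then there is a problem with $m$ constraints, of dimension polynomial in $mn$, with the following properties when Equations 1 and 2 are run with $\eta_\theta=\eta$ and $\eta_\lambda=\rho\eta$.*

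**Regularity:** *The assumptions of Section 3 hold with $\mu=1$, $B\le C$, $R=3$ and $L=\kappa$, and the multipliers stay in $\Lambda$ forever. The training losses do not depend on $x$. The proxies are affine and can all be satisfied with margin $1$.*

**Generalization:** *There is a function $V(S)\ge0$ such that, for every $t\ge2/\eta$,*

$$\mathbb E_{x}\,\ell_1(x;\theta^{(t)})-\hat\ell_1(\theta^{(t)})=V(S),\qquad \mathbb E\,V\ge c\min\left\{1,\ \frac{\sqrt{d/n}}{\ln^{12}(mn)}\right\}.$$

**Infeasibility:** *As $T\to\infty$, all validation constraint values of $\bar\theta$ tend to zero, while $\mathbb E_{\bar\theta,x}\,\ell_1(x;\bar\theta)\to V(S)$.*

*Proof.* In Appendix A.2. ∎

The dimensionless parameters of this problem equal the given $\kappa$ and $\rho$ up to constants. Thus, once $\eta$ is small enough that $\kappa\sqrt\eta\le1/\sqrt n$, the two theorems match up to logarithms in $m$, $n$, $\kappa$ and $\rho$. A single constraint already gives the same gap for $2/\eta\le t\le3/\eta$. The second is used to make it permanent.

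**Table 1.** Worst-case error of dual ascent for fixed $m$ and small steps. Logarithms and the cap at a constant are omitted.

| Step-size ratio | Error | What limits the leak |
|---|---|---|
| $\rho\le1/\kappa$ | $1/\sqrt n$ | Number of multipliers |
| $1/\kappa\le\rho\le\sqrt\kappa$ | $(\rho\kappa)^{1/3}/\sqrt n$ | Their speed |
| $\sqrt\kappa\le\rho\le\kappa^3$ | $(\rho\kappa^2)^{1/5}/\sqrt n$ | Their acceleration |
| $\rho\ge\kappa^3$ | $\kappa/\sqrt n$ | Their range |

In the first row, the lower bound is ordinary sampling error. The other rows use Theorem 2, whose problem has a nonsmooth objective and nonconvex constraints, both of which the cold-start analysis allows. We do not claim tightness for smooth objectives, convex constraints, minibatch gradients, or the swap-regret player.

## Appendix A Proofs

Notation introduced in either subsection is local to it.

### A.1 Theorem 1

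Multiply $\theta$ by $\mu/(BR)$, $\lambda$ by $1/R$, and each $f_i$ by $\mu/(B^2R)$. We may then assume that $B=R=\mu=1$, that the step sizes are $\eta$ and $\rho\eta$, and that $L=\kappa$. For $\lambda\in\Lambda$, the function $f_\lambda$ is $1$-Lipschitz and a step moves $\theta$ by at most $\eta$. Also, $\Theta$ has diameter at most $2$, since

$$\|\theta-\theta'\|^2\le\langle g_\lambda(\theta)-g_\lambda(\theta'),\theta-\theta'\rangle\le2\|\theta-\theta'\|.$$

Let $\mathcal R_1$ be the set of all iterates of Equation 1 under finite speed-limited sequences in $\Lambda$. Let $\mathcal R_2\subseteq\mathcal R_1$ use only sequences of the form

$$\lambda^{(s+1)}=(\lambda^{(s)}+\rho\eta v^{(s)})_+,\qquad\|v^{(s)}\|_\infty\le1,\qquad\|v^{(s+1)}-v^{(s)}\|_\infty\le\kappa\eta.\tag{5}$$

Dual ascent has this form, with $v_0^{(s)}=0$ and $v_i^{(s)}=\hat\ell_i(\theta^{(s)})$. Neither set depends on $S$.

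**Lemma 1.** *Let $\sqrt\eta\le\epsilon\le1/2$ and $\kappa^{-2}\le p\le1$. Put $a=\min\{1,m\rho p\}$ if $\mathcal R=\mathcal R_1$, and $a=\min\{1,m\rho p,m\rho\kappa p^2\}$ if $\mathcal R=\mathcal R_2$. The Euclidean covering numbers of $\mathcal R$ satisfy*

$$\ln N(\mathcal R,C\epsilon)\le C\ln^2(m\kappa/\epsilon)\left(\frac mp+\frac{a^2}{\epsilon^2}\right).$$

*Proof.* Set $b=\lfloor\epsilon^2/\eta\rfloor$, $h=b\eta\in[\epsilon^2/2,\epsilon^2]$ and $W=\lceil2\ln(1/\epsilon)/h\rceil$. Fix a run ending at $\theta^{(t)}\in\mathcal R$. Its *window* consists of the last $W'=\min\{W,\lfloor t/b\rfloor\}$ blocks of $b$ steps.

**Sketch:** We first approximate the multipliers in the window by a sequence $\bar\lambda^{(s)}$. If $a=1$, take $\bar\lambda=0$. Otherwise, cut the window into pieces of $\lceil p/\eta\rceil$ steps, and round $\lambda$ at the start of each piece to a grid of spacing $\epsilon/m$.

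If $a=m\rho p$, hold this value throughout the piece. If instead $a=m\rho\kappa p^2$, also round the initial $v$ to a grid of spacing $\kappa p\ge1/\kappa$, and run the recursion of Equation 5 with that constant velocity. The velocity error is at most $2\kappa p$ in the piece, and taking positive parts is nonexpansive. In all cases,

$$\|\lambda^{(s)}-\bar\lambda^{(s)}\|_1\le a':=4(\epsilon+a)\le6.$$

There are at most $C\ln(1/\epsilon)/p$ pieces. The logarithm of the number of possible sketches, including the choice of $W'$, is therefore at most $C(m/p)\ln^2(m\kappa/\epsilon)$.

**Sampling:** Let $\nu_j$ and $\bar\nu_j$ be the averages of $\lambda$ and $\bar\lambda$ over block $j$, and let $M=36/a'\ge a'$. Draw independent vectors $Z_j$, where $Z_j$ equals $M\operatorname{sign}(\nu_{j,i}-\bar\nu_{j,i})e_i$ with probability $|\nu_{j,i}-\bar\nu_{j,i}|/M$ for each $i$, and is zero otherwise. Then

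$$\mathbb E[\bar\nu_j+Z_j]=\nu_j,\qquad\mathbb E\|\bar\nu_j+Z_j\|_1^2\le C,\qquad\Pr[Z_j\ne0]\le a'^2/36.$$

Define $\tilde\theta_0=\theta^{(0)}$ and $\tilde\theta_{j+1}=\Pi_\Theta(\tilde\theta_j-h\,g_{\bar\nu_j+Z_j}(\tilde\theta_j))$.

**Tracking:** Let $\theta_j$ be the true iterate at the start of block $j$. For any $y\in\Theta$, strong convexity gives

$$\|\theta^{(s+1)}-y\|^2\le(1-\eta)\|\theta^{(s)}-y\|^2-2\eta\big(f_{\lambda^{(s)}}(\theta^{(s)})-f_{\lambda^{(s)}}(y)\big)+\eta^2.$$

Every iterate in the block is within $h$ of both $\theta_j$ and $\theta_{j+1}$. Summing over the block yields

$$\|\theta_{j+1}-y\|^2\le(1-h)\|\theta_j-y\|^2-2h\big(f_{\nu_j}(\theta_{j+1})-f_{\nu_j}(y)\big)+7h^2.$$

Unbiasedness and the convexity of $f_{\nu_j}$ give

$$\mathbb E\big[\|\tilde\theta_{j+1}-\theta_{j+1}\|^2\mid\tilde\theta_j\big]\le\|\tilde\theta_j-\theta_{j+1}\|^2-2h\big(f_{\nu_j}(\tilde\theta_j)-f_{\nu_j}(\theta_{j+1})\big)+Ch^2.$$

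Combine these with $y=\tilde\theta_j$. The function values cancel, leaving

$$\mathbb E\|\tilde\theta_{j+1}-\theta_{j+1}\|^2\le(1-h)\,\mathbb E\|\tilde\theta_j-\theta_j\|^2+Ch^2.$$

If $W'<W$, the initial distance is at most $h$. Otherwise it is at most $2$, and $(1-h)^{W'}\le\epsilon^2$. Either way, $\mathbb E\|\tilde\theta_{W'}-\theta^{(t)}\|^2\le C\epsilon^2$.

**Counting:** By Markov's inequality, some outcome has $\|\tilde\theta_{W'}-\theta^{(t)}\|\le C\epsilon$ and at most $Wa'^2$ nonzero vectors $Z_j$. The point $\tilde\theta_{W'}$ is determined by the sketch and these vectors. There are at most $(1+2(m+1)W)^{Wa'^2}$ choices for the vectors, and $Wa'^2\le C\ln(1/\epsilon)(1+a^2/\epsilon^2)$. ∎

*Proof of Theorem 1.* We use symmetrization and Dudley's bound in the following form (e.g. Srebro et al., 2010). For a class of $[-1,1]$-valued functions with sup-norm covering numbers $N_\infty$, and any $\varepsilon_0\in(0,1]$, the expected largest difference between sample and population means is at most

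$$C\varepsilon_0+\frac C{\sqrt n}\int_{\varepsilon_0}^1\sqrt{\ln N_\infty(\varepsilon)}\,\mathrm d\varepsilon.$$

For the class $\{\ell_i(\cdot;\theta):i\in[m],\theta\in\mathcal R\}$ we have $N_\infty(\varepsilon)\le mN(\mathcal R,\varepsilon/\kappa)$. Take $\varepsilon_0=C\max\{\kappa\sqrt\eta,n^{-1/2}\}$. If this exceeds $1$, Equation 4 is trivial. Otherwise Lemma 1 applies throughout the integral, which is at most

$$C\ln^2(2m\kappa n)\big(\sqrt{m/p}+\kappa a\big).$$

Consider $\mathcal R_2$, and take $p=\min\{1,m/d\}\ge\kappa^{-2}$. Then $m/p\le m+d$, and

$$\kappa a\le\min\left\{\kappa,\ \frac{m^2\rho\kappa}{d},\ \frac{m^3\rho\kappa^2}{d^2}\right\}\le\sqrt d,$$

because the entry corresponding to the minimum in Equation 3 equals $\sqrt d$. For $\mathcal R_1$, use $d'$ and omit the third entry. McDiarmid's inequality now gives both generalization claims.

Finally, Equation 2 implies $\eta_\lambda\sum_{t<T}\hat\ell_i(\theta^{(t)})\le\lambda_i^{(T)}\le R$, which gives feasibility. ∎

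**The swap-regret player:** This player uses the stationary distribution $\lambda$ of a positive left-stochastic matrix. An update multiplies each entry of column $i$ by a factor within $e^{\pm2\eta_\lambda\lambda_i}$. Following Chen and Peng (2020), we apply the Markov chain tree theorem: each $\lambda_j$ is proportional to a sum of products that use at most one entry per column. Each product changes by a factor within $e^{\pm2\eta_\lambda}$. Hence $\ln\lambda_j$, and therefore $\lambda_j$, changes by at most $4\eta_\lambda$.

**Primal noise:** Suppose that, given $S$ and the history through $\lambda^{(t)}$, the step uses an unbiased estimate of $g_{\lambda^{(t)}}$ with norm at most $BR$. Compare with the exact run under the same multipliers. In normalized units, the mean squared distance obeys $e_{t+1}\le(1-2\eta)e_t+4\eta^2$. Thus $e_t\le2\eta$ when $\eta\le1/2$, and each constraint value changes by at most $\kappa\sqrt{2\eta}$ in expectation.

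### A.2 Theorem 2

We first build a convex memory and prescribe a trajectory for every possible validation set. We then define constraint losses that make dual ascent follow these trajectories.

Let $C_0$ be a sufficiently large universal constant. In this proof $c$ and $C$ do not depend on $C_0$, although the constants in the theorem do. Set

$$\bar m=\lfloor m/2\rfloor,\qquad s=\lceil\log_2(2m^2n^2)\rceil,\qquad P=C_0s,$$

$$k=\min\{n,\lfloor d/(\bar mP^{24})\rfloor\},\qquad K=\bar mk,\qquad\alpha=\frac{P^{12}\sqrt K}{\bar m\kappa}.$$

The hypothesis gives $k\ge2$. Also $\min\{n,d/(2P^{24})\}\le K\le d/P^{24}$, and so $\bar m\alpha\le1$. Let $\mathcal D$ be uniform on $[K]$. We identify $S$ with its vector of counts $w\in\{0,\dots,n\}^K$.

From now on, *time* means $\eta$ times the iteration number. It is divided into slots of length $p$, and we use the scales

$$p=\frac1{2k(s+1)}\ge\frac1{kP},\qquad\tau_1=\frac p{P^4},\qquad\tau_2=\frac p{P^6},\qquad\omega_z=\frac Pp,\qquad\omega_r=\frac P{\tau_2}.$$

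The hypothesis on $\eta$ ensures that $\eta\omega_r\le8^{-s-1}$.

**Symbols and cells:** There are $s+1$ disjoint *banks* of symbols. Bank $0$ has $Q_0=k(n+1)$ symbols and height $A_0=\alpha$. For $1\le j\le s$, bank $j$ has $Q_j=2s$ symbols and height $A_j=4^{j-s-1}\alpha$. To the $l$th symbol $a$ of bank $j$, assign

$$u_a=\frac{A_j}2\Big(1+\frac l{Q_j}\Big),\qquad\Delta_a=\frac{A_j}{2Q_j},\qquad\gamma_a=\frac{\Delta_a}{P^4},\qquad\beta_a=\frac{\Delta_a}{P^5}.$$

Add an idle symbol $\circ$ with $u_\circ=0$ and $\Delta_\circ=8^{-s}\alpha$. Then $\Delta_a\ge8^{-s}\alpha$ for all $a$, and $|u_a-u_{a'}|\ge\max\{\Delta_a,\Delta_{a'}\}$ for $a\ne a'$.

A *cell* is a set of symbols from one bank, and it inherits that bank's $\gamma$ and $\beta$. The cells of bank $0$ are its singletons. Let $q\in[mn,2mn)$ be a power of two. In each other bank, choose $2kq$ distinct subsets of size $s$ as cells, labeled by $[2k]\times\mathbb F_q$. This is possible because $2kq\le2^s\le\binom{2s}s$. No cell contains another.

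**The memory:** A memory has a scalar $r$, a coordinate $z_a$ for each non-idle symbol, and a coordinate $y_H$ for each cell. Reading $\gamma_\circ z_\circ$ as zero, define

$$\begin{aligned}F(r,z,y)={}&\frac{\omega_r}2r^2+\frac{\omega_z}2\|z\|^2+\frac12\|y\|^2+\max_a\Big\{\frac{u_ar}2-\frac{u_a^2}{8\omega_r}-\gamma_az_a\Big\}\\&+\max\Big\{0,\ \max_H\beta_H\Big(\sum_{a\in H}z_a-\big(|H|-\tfrac12\big)\gamma_H\tau_1-y_H\Big)\Big\}\end{aligned}$$

on the domain $|r|\le\alpha/\omega_r$, $\|z\|\le\alpha/\omega_z$, $\|y\|\le\alpha$. This function is $1$-strongly convex. Breaking ties by a fixed rule gives subgradients of norm at most $C\alpha$.

Let $a^*$ and $H^*$ be the maximizers, with $H^*=\emptyset$ when the zero is selected. For an input $u\in[0,\alpha]$, a subgradient step on $F-ur$ is

$$\begin{aligned}r&\leftarrow(1-\eta\omega_r)r+\eta(u-u_{a^*}/2),\\z_a&\leftarrow(1-\eta\omega_z)z_a+\eta\gamma_a\mathbf 1\{a=a^*\}-\eta\beta_a\mathbf 1\{a\in H^*\},\\y_H&\leftarrow(1-\eta)y_H+\eta\beta_H\mathbf 1\{H=H^*\}.\end{aligned}\tag{6}$$

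The forcing term in each of $r$, $z$ and $y$ has norm at most $\eta\alpha$. A run started at zero therefore never needs projection.

Informally, $r$ selects a symbol, $z$ records the recent symbols, and $y_H$ grows when all symbols of $H$ are recent. Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $[0,\tau_1]$, equals $1$ on $[\tau_2,\tau_1-\tau_2]$, and satisfies $|\phi'|\le C/\tau_2$ and $|\phi''|\le C/\tau_2^2$. A slot starting at $t_0$ *targets* the cell $H=\{a_1,\dots,a_{|H|}\}$ if its input is the train of pulses

$$u(t)=\sum_{l=1}^{|H|}u_{a_l}\,\phi(t-t_0-l\tau_1).$$

This input vanishes near the start of the slot and after its first quarter.

**Lemma 2.** *Run Equation 6 from zero, with every slot targeting some cell. If $H$ is never targeted, then $y_H=0$ always. If a slot targets $H$, then $y_H\ge c\beta_H\tau_1$ for one time unit after that slot.*

*Proof.* **Selecting symbols:** Equation 6 gives $|z_a|\le\gamma_a/\omega_z$, so $\gamma_a|z_a|\le\Delta_a^2/(P^2\omega_r)$. Put $r_a=u_a/(2\omega_r)$. The term for $a$ in the first maximum is

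$$\frac{\omega_r}2r^2-\frac{\omega_r}2(r-r_a)^2-\gamma_az_a.$$

If $|r-r_a|\le\Delta_a/(8\omega_r)$, it exceeds the term for any other $a'$ by at least $(u_a-u_{a'})^2(1/16-2/P^2)/\omega_r>0$. In that case $a^*=a$. Convexity in $r$ then gives $(u_{a^*}-u_a)(r-r_a)\ge0$ for all $r$.

While the input equals $u_a$, the error $e=r-r_a$ is updated to $(1-\eta\omega_r)e-\eta(u_{a^*}-u_a)/2$. Its new absolute value is at most $\max\{(1-\eta\omega_r)|e|,\eta\alpha\}$. Once the input has been $u_a$ for time $\tau_2$, we therefore have

$$|e|\le\max\{2\alpha\exp(-P/2)/\omega_r,\ \eta\alpha\}\le\Delta_a/(8\omega_r).$$

So $a^*=a_l$ during the $l$th pulse, except for steps of total duration at most $4\tau_2$. Outside the pulses $a^*=\circ$, except within $\tau_2$ of the end of the last one.

**No other cell is written:** Put $\zeta_a=z_a/(\gamma_a\tau_1)$. Dropping the $\beta_a$ term from Equation 6 gives nonnegative upper bounds on the $\zeta_a$, whose sum is at most $1/(\omega_z\tau_1)=P^3$. The second half of each slot is idle, so this sum is at most $P^3\exp(-P/3)$ when a slot begins.

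In a slot targeting $H$, each pulse adds at most $1$ to its own symbol, and the exceptional steps add at most $Cs/P^2$ in total. Throughout the slot, every set $U$ of non-idle symbols therefore satisfies

$$\sum_{a\in U}\zeta_a\le|U\cap H|+\tfrac14.\tag{7}$$

For a cell $H'\ne H$ we have $|H'\cap H|\le|H'|-1$ and $y_{H'}\ge0$. Its term in the second maximum is negative, so it is not selected. This proves the first claim.

Whenever $H$ is selected, Equation 7 with $U=H\setminus\{a\}$ gives $\zeta_a\ge1/4$ for each $a\in H$. The $\beta_a$ term subtracts only $\eta/(P\tau_1)$ from $\zeta_a$. Hence $\zeta\ge0$ always.

**The target is written:** Suppose that $y_H<\beta_H\tau_1$ throughout the slot. Decay reduces $y_H$ by less than half over a slot, so $H$ is selected for total duration at most $2\tau_1$ in the first half. During the time $3\tau_1$ after the last pulse, we then have

$$\sum_{a\in H}\zeta_a\ge|H|\Big(1-\frac{C}{P^2}\Big)\Big(1-\frac{s+3}{P^3}\Big)-\frac{2s}P\ge|H|-\frac14.$$

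The two factors account for exceptional steps and for decay. Since also $y_H/(\gamma_H\tau_1)<1/P$, the term for $H$ is positive throughout this period. So $H$ is selected for longer than $2\tau_1$, a contradiction. Thus $y_H$ reaches $\beta_H\tau_1$ in the slot, and each later step retains at least a fraction $1-\eta$ of it. ∎

**The schedule:** We use $\bar m$ memories. Group the slots into *stages* of $2k$ slots, so that stages $0,\dots,s$ fill the time interval $[0,1)$.

Fix an injection of $\{0,\dots,n\}$ into $\mathbb F_q$. Regard $w$ as the coefficients of a polynomial of degree less than $K$, and evaluate it at $2K\le q$ fixed points. This gives a Reed–Solomon codeword $E(w)$, and distinct codewords differ in more than $K$ positions. Memory $i$ receives the following input $u_i^w$.

- In stage $0$, for $l\in[k]$, slots $l$ and $k+l$ target symbol number $(l-1)(n+1)+w_{(i-1)k+l}+1$ of bank $0$.
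- In stage $j\in[s]$, slot $l$ targets the cell of bank $j$ labeled $(l,E(w)_{2k(i-1)+l})$.
- Every later stage repeats stage $s$. We put $A_j=A_s=\alpha/4$ for $j>s$.

Write $u_i^w=u_{i,0}^w+u_{i,+}^w$ for the parts in stage $0$ and after it. The first part is an affine function of $w$. Let $Y^w(t)$ collect the $y$-coordinates of all the memories.

**Lemma 3.** *If $w\ne w'$, $t$ lies in stage $j\ge1$, and $t'$ is arbitrary, then $\|Y^w(t)-Y^{w'}(t')\|\ge cPA_j/(\alpha\kappa)$.*

*Proof.* Recall that $\alpha\kappa=P^{12}k/\sqrt K$. If $j\ge2$, then stage $j-1$ of $w$ targets at least $K$ cells that $w'$ never targets. By Lemma 2, the distance is at least

$$c\sqrt K\,\frac{A_{j-1}\,p}{sP^9}\ge\frac{c\sqrt KA_j}{kP^{11}}=\frac{cPA_j}{\alpha\kappa}.$$

If $j=1$, there is at least one such cell in bank $0$. It contributes $c\alpha p/(Q_0P^9)\ge cP^2/(\kappa Q_0\sqrt K)$. This suffices, because $Q_0\sqrt K\le4^s=\alpha/A_1$. ∎

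**The clock:** The constraint losses must be able to read the time from $\theta$. Put

$$\rho'=\min\{1,m\rho\},\qquad\sigma(t)=\frac{\rho'}{20}(1-\cos2\pi t).$$

Add coordinates $\xi\in[-1,1]^3$ that follow gradient descent on $\frac12\xi_0^2+\frac12\xi_1^2+\xi_2^2-\sigma(t)(\xi_1+\xi_2)$. With $\nu=(e^{2\pi\mathrm i\eta}-1)/\eta$, substitution shows that one exact trajectory is

$$\xi_0(t)=(1-\eta)^{t/\eta},\qquad\xi_l(t)=\frac{\rho'}{20}\left(\frac1l-\operatorname{Re}\frac{e^{2\pi\mathrm it}}{l+\nu}\right)\quad(l=1,2).$$

We start the clock on this trajectory.

**Lemma 4.** *If $\psi:[0,\infty)\to\mathbb R$ is $M$-Lipschitz, and $1$-periodic on $[2,\infty)$, then $|\psi(t)-\psi(t')|\le(CM/\rho')\|\xi(t)-\xi(t')\|$.*

*Proof.* If $\min\{t,t'\}\le3$, then $|\psi(t)-\psi(t')|\le M\min\{|t-t'|,3\}\le CM|\xi_0(t)-\xi_0(t')|$.

Otherwise, $|\psi(t)-\psi(t')|\le CM|e^{2\pi\mathrm it}-e^{2\pi\mathrm it'}|$. The numbers $1/(1+2\pi\mathrm i)$ and $1/(2+2\pi\mathrm i)$ are linearly independent over $\mathbb R$, and $\nu=2\pi\mathrm i+O(\eta)$. Hence $\|\xi(t)-\xi(t')\|\ge c\rho'|e^{2\pi\mathrm it}-e^{2\pi\mathrm it'}|$. ∎

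*Proof of Theorem 2.* **Training losses:** The vector $\theta$ consists of the memories, the clock, and a slack coordinate $v\in[0,2]$. Let $\Theta$ be the product of their domains, and define

$$f_0=\sum_{i\le\bar m}F(r_i,z_i,y_i)+\tfrac12\xi_0^2+\tfrac12\xi_1^2+\xi_2^2+\tfrac12v^2+2v,$$

$$f_i=\tilde\ell_i=\begin{cases}1-v+(\alpha/\omega_r-r_i),&1\le i\le\bar m,\\1-v+(2-\xi_1-\xi_2),&\bar m<i\le m.\end{cases}$$

The objective is $1$-strongly convex, and all the chosen subgradients have norm at most $C$. Each proxy is at least $1-v$, and all of them equal $-1$ at a common point.

The intended multipliers are $\lambda_i^w=u_i^w$ for $i\le\bar m$ and $\lambda_i^w=\sigma/(m-\bar m)$ for $i>\bar m$. They are nonnegative, start at zero, and sum to at most $2$. Start the memories and $v$ at zero. Under these multipliers, Equation 1 keeps $v=0$ and runs the memories and the clock as described above. Call the resulting trajectory $\theta^w(t)$. Its starting point does not depend on $w$, and can be translated to the origin.

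**Constraint losses:** For a function of time, write $Du(t)=(u(t+\eta)-u(t))/(\rho\eta)$. Let $\chi(t)=\min\{1,(t-1)_+\}$, and put

$$U_w=\{x:w_x<n/K\},\qquad b^w(x)=\frac12\Big(\mathbf 1\{x\in U_w\}-\sum_{x'\in U_w}\frac{w_{x'}}n\Big).$$

The function $b^w$ has mean zero on the validation set $w$. On the points $\theta^w(t)$, prescribe

$$h_i(x;\theta^w(t))=\begin{cases}Du_{i,0}^{ne_x}(t)+Du_{i,+}^w(t)+\chi(t)b^w(x),&i\le\bar m,\\D\sigma(t)/(m-\bar m),&i>\bar m.\end{cases}\tag{8}$$

Here $ne_x$ is the count vector of $n$ copies of $x$.

**Lipschitz continuity:** We show that these values lie in $[-1,1]$ and are $\kappa$-Lipschitz in $\theta$. In particular, they agree wherever trajectories meet.

Equation 3 and $d\ge m$ imply

$$d^{3/2}\le m^2\rho\kappa,\qquad d^{5/2}\le m^3\rho\kappa^2\rho',\qquad\kappa\rho'\ge\sqrt d\ge P^{12}.$$

For the middle inequality when $\rho'=m\rho$, use $d^{5/2}\le d^3\le(m^2\rho\kappa)^2$. Since $1/\tau_2\le kP^7$ and $K\le d/P^{24}$, it follows that

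$$\frac\alpha{\rho\tau_2}\le\frac{P^{19}K^{3/2}}{\bar m^2\rho\kappa}\le\frac CP,\qquad\frac\alpha{\rho\tau_2^2}\le\frac{P^{26}K^{5/2}}{\bar m^3\rho\kappa}\le\frac{C\kappa\rho'}P.\tag{9}$$

By the first bound, $|Du_i^w|\le CA_j/(\alpha P)$ in stage $j$. Also $|b^w|\le1/2$ and $|D\sigma|/(m-\bar m)\le\pi/5$. Thus $|h_i|\le1$.

By the second bound and $\kappa\rho'\ge P^{12}$, each term of Equation 8 is $(C\kappa\rho'/P)$-Lipschitz in time for fixed $x$ and $w$. Each is also $1$-periodic after time $2$. By Lemma 4, it is $(C\kappa/P)$-Lipschitz in the clock coordinates. This handles the terms that do not depend on $w$, and any two points with the same $w$.

It remains to compare $\psi^w(t)=Du_{i,+}^w(t)+\chi(t)b^w(x)$ with $\psi^{w'}(t')$ for $w\ne w'$. We have $\psi^w=0$ in stage $0$. In stage $j\ge1$ we have $|\psi^w|\le CA_j/\alpha$, because $\chi$ is nonzero only when $A_j=\alpha/4$. Lemma 3 gives

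$$|\psi^w(t)|\le\frac{C\kappa}P\|\theta^w(t)-\theta^{w'}(t')\|.$$

By symmetry, $|\psi^{w'}(t')|$ obeys the same bound. For large $C_0$, each $h_i(x;\cdot)$ is therefore $\kappa$-Lipschitz.

A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extend $h_i(x;\cdot)$ to $\Theta$, clip it to $[-1,1]$, and set $\ell_i=\min\{h_i,1-v\}$. Then $\ell_i$ is $\kappa$-Lipschitz, takes values in $[-1,1]$, is at most $\tilde\ell_i$, and agrees with Equation 8 on the trajectories.

**Dual ascent follows the schedule:** Suppose $S$ has counts $w$. Since $u_{i,0}^w$ is affine in $w$, the average of $u_{i,0}^{ne_x}$ over $x\in S$ is $u_{i,0}^w$. Therefore

$$\hat\ell_i(\theta^w(t))=D\lambda_i^w(t)\qquad\text{for all }i\in[m].$$

Equation 2 sends $\lambda^w(t)$ to $\lambda^w(t+\eta)$. By induction, the algorithm produces exactly $\lambda^w$ and $\theta^w$, which completes the regularity claim. The validation constraint values telescope, so their time averages tend to zero.

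**The gap:** At every time $t\ge2$, the population mean of $\ell_1$ exceeds its validation mean by

$$V=\mathbb E_x\,b^w(x)=\frac14\sum_{x=1}^K\Big|\frac{w_x}n-\frac1K\Big|.$$

If $K\le n$, the centered binomial variable $X=w_x-n/K$ satisfies $\mathbb EX^2\ge n/(2K)\ge1/2$ and $\mathbb EX^4\le5(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt{\mathbb EX^2/5}$, so $\mathbb EV\ge c\sqrt{K/n}$. If $K>n$, then $\Pr[w_x=0]\ge1/4$, so $\mathbb EV\ge1/16$. Since $K\ge\min\{n,d/(2P^{24})\}$, the generalization and infeasibility claims follow. ∎

**One constraint:** Take the construction for $m=2$, delete the second constraint and $\xi_1,\xi_2$, and stop at time $3$. Up to that time Lemma 4 uses only $\xi_0$, so the proof is unchanged.

**Other normalizations:** Dilate $\Theta$ by $\kappa$, multiply $f_0$ by $\kappa$, and replace each proxy by $\kappa(\tilde\ell_i+1)-1$. This gives $L=1$, $B\le C$ and $\mu=1/\kappa$, and it preserves the margin and the inequality $\tilde\ell_i\ge\ell_i$. With $\eta_\theta=\kappa\eta$, the run is the dilation of the original one. Equal step sizes correspond to $\rho=\kappa$, which gives the rate $\mu^{-3/5}/\sqrt n$ quoted in Section 1.
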